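# Limits of Exact Factorization for Generalized Metrics in Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label comp-sum losses are sums over all $2^l$ label sets. Mohri and Zhong (2026) showed that, for costs additive over labels, the sum collapses to $O(l)$ operations. We ask which metrics and which outer functions allow such an exact factorization, in computation graphs with arbitrary smooth gates. For metrics that depend on an instance's confusion counts, the cost is governed by the order of the shortest linear recurrence that the metric satisfies. In particular, the instance-averaged $F$-measure and Jaccard index need size $\Omega(l^{1+1/(2d)})$ at depth $d$, while $O(l\log^2 l)$ suffices at larger depth. With generic label weights, they need size $\Omega(l^2/\log l)$ at any depth and superpolynomial size at any fixed depth. An analytic outer function factorizes all additive costs exactly when it is an exponential polynomial in the log-probability. For the instance-averaged $F$-measure and Jaccard index, no analytic outer function both factorizes and is Bayes-consistent.

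## 1 Introduction

Surrogate losses for multi-label learning must account for exponentially many predictions. The comp-sum losses of Mao et al. (2024) and Mohri and Zhong (2026) do so directly. They apply an outer function to the probability of each label set, weight the result by that set's utility, and sum. Their usefulness therefore depends on how fast this sum can be evaluated.

Mohri and Zhong (2026) evaluate it exactly in $O(l)$ time for a family of outer functions $\Phi_\tau$ and for additive costs, which arise when a micro-averaged metric is linearized. Their class of metrics is broader than this. It includes instance-averaged ratios, and each label may have its own coefficients. An average of per-instance ratios is already a cost-sensitive objective, so it can be inserted in the surrogate as it stands, but its cost is not additive. This leads to our question: *for which metrics and outer functions does an exact linear-time factorization exist?*

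**Our Contributions.**

1. In Section 3, we give a size lower bound for permutation-invariant functions that holds whatever smooth gates are used.
2. In Section 4.1, we treat every utility that depends on confusion counts. We determine the multiplicative complexity of the sum up to a constant factor, and show that recurrence order governs factorization.
3. In Section 4.2, we show that label-dependent coefficients make the sum much harder.
4. In Section 5, we classify the analytic outer functions that factorize, and show that factorization excludes consistency for the instance-averaged $F$-measure and Jaccard index.

For $\Phi_\tau$ with $\tau>0$, three regimes emerge.

| Utility | Size of an exact evaluation |
|---|---|
| Additive | $O(l)$ at bounded depth (Mohri and Zhong, 2026) |
| Instance $F_\beta$, Jaccard | $\Omega(l^{1+1/(2d)})$ at depth $d$; $O(l\log^2l)$ at polylogarithmic depth |
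| The same, with generic label weights | $\Omega(l^2/\log l)$ at any depth; superpolynomial at fixed depth |

Related work is discussed in Appendix A.

**Novelty of Our Techniques.** The known factorizations use exponentials and logarithms, to which the degree bound for arithmetic circuits does not apply. We instead observe that the Hessians of a small graph lie in a low-dimensional polynomial family, regardless of its gates. We then adapt the dimension count of Shoup and Smolensky (1996). Label symmetry, or a degeneration of the label weights, produces more Hessians than such a family can contain.

## 2 Preliminaries

We identify label vectors with subsets of $[l]$. The true set is $Y$, a candidate set is $S$, and $h\in\mathbb R^l$ is the score vector at one input. Write $h(S)=\sum_{i\in S}h_i$ and
$$q_i=\frac{e^{h_i}}{1+e^{h_i}},\qquad A(h)=\sum_i\log(1+e^{h_i}),\qquad p_h(S)=e^{h(S)-A(h)}.$$
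Thus $p_h$ is the product distribution with marginals $q_i$. The prediction is $\{i:h_i\ge0\}$. We write $e_a$ for the elementary symmetric polynomial of degree $a$.

**Comp-Sum Losses.** For a utility $U$ and a shift $c\ge0$, let $w=c+U$ and
$$L_\Phi(h,Y)=\sum_{S\subseteq[l]}w(S,Y)\,\Phi\big(1/p_h(S)\big)=\sum_{S\subseteq[l]}w(S,Y)\,g\big(\log p_h(S)\big),$$
where $g(t)=\Phi(e^{-t})$. This is the loss of Mohri and Zhong (2026, Section 4.2), with the scores rescaled by two. We assume that $g$ is real analytic on $(-\infty,0)$ and does not depend on $l$. Their loss $L_\tau$, with the sign convention of their proofs, has $g(t)=(1-e^{\tau t})/\tau$ for $\tau>0$ and $g(t)=-t$ for $\tau=0$.

**Networks.** A *network* is a directed acyclic graph with inputs $h_1,\dots,h_l$ and one output. Each gate is one of the following:

- an affine combination of any number of arguments;
- a product of any number of arguments;
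- an arbitrary $C^2$ function of one or two arguments, defined on an open set.

It *computes* $f$ if, on a dense open set of inputs, all gates are defined and the output equals $f$. Its size is its number of wires. We write $\operatorname{size}_d(f)$ for the least size at depth at most $d$.

A loss *factorizes* if $L_\Phi(\cdot,Y)$ has networks of size $O(l)$ and bounded depth, uniformly in $Y$. The formulas of Mohri and Zhong (2026, Appendix B) are of this kind. Our lower bounds allow the network to be chosen after $Y$ and the metric are known.

**Bayes-Consistency.** A loss is Bayes-consistent if, for every distribution of $Y$, the predictions along any sequence of scores minimizing $\mathbb E_Y L_\Phi(h,Y)$ eventually maximize $\mathbb E_YU(\cdot,Y)$.

## 3 Problem formulation

### 3.1 Generalized Metrics

A utility is *additive* if $U(\cdot,Y)$ is affine in the indicator vector of $S$. It is *count-based* if, for fixed $Y$, it depends only on $a=|S\cap Y|$ and $b=|S\setminus Y|$. Our main examples are
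$$U(S,Y)=\frac{\mathrm{TP}}{\mathrm{TP}+\mu\,\mathrm{FP}+\nu\,\mathrm{FN}},\qquad \mu,\nu>0,\qquad U(\emptyset,\emptyset)=1.\tag{1}$$
The case $\mu+\nu=1$ is $F_\beta$, and $\mu=\nu=1$ is the Jaccard index. In the *weighted* version, label $i$ contributes $\pi_i>0$ to these counts instead of $1$. Both versions are instance-averaged generalized metrics in the sense of Mohri and Zhong (2026, Section 3.1).

### 3.2 From Networks to Hessians

The following lemma removes the gates from the problem.

**Lemma 1.** *For every graph with $T$ wires and depth at most $d$, there is a polynomial map $\mathcal P:\mathbb R^{4T}\to\mathbb R^{l\times l}$, with rational coefficients and degree at most $2d$, whose image is a cone containing every Hessian of every network on that graph.*

Let $f$ be analytic and symmetric in a set $K$ of its variables. Its *interaction rank* $\kappa(f)$ is the largest $k$ such that
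$$\det(\partial_i\partial_jf)_{i\in I,\,j\in J}\not\equiv0$$
for some disjoint $I,J\subseteq K$ of size $k$. By symmetry, the choice of $I$ and $J$ does not matter.

**Theorem 2.** *Let $f$ be analytic on $\mathbb R^l$ and symmetric in $n$ variables, with interaction rank $k\ge1$. Then, with absolute constants,*
$$\operatorname{size}_d(f)=\Omega\big(n\,k^{1/(2d)}\big)\qquad\text{and}\qquad \operatorname{size}_d(f)=\Omega\Big(\frac{n\log k}{\log(d+1)}\Big).$$

The proofs are in Appendix B. The network itself is not assumed to be symmetric.

## 4 Factorization of Generalized Metrics

Throughout this section, $\tau>0$ and $x_i=e^{\tau h_i}$. For fixed $Y$,
$$L_\tau(h,Y)=\text{const}-\frac1\tau e^{-\tau A(h)}F(x),\qquad F(x)=\sum_Sw(S,Y)\prod_{i\in S}x_i.\tag{2}$$

### 4.1 Count-Based Utilities

Let $n_+=|Y|$ and $n_-=l-|Y|$, and write the weights as $w(a,b)$, assumed not all zero. The *order* $\rho_-$ is the least $\rho$ for which some nonzero $(c_0,\dots,c_\rho)$ satisfies
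$$\sum_{j=0}^\rho c_j\,w(a,b+j)=0\qquad\text{for all }a\text{ and all }0\le b\le n_--\rho.$$
Thus $1\le\rho_-\le n_-+1$. Define $\rho_+$ by exchanging $a$ and $b$. Let $\operatorname{mult}(F)$ be the least number of multiplications and divisions in an arithmetic circuit for $F$, with affine operations free and depth unrestricted.

**Theorem 3 (Recurrence order governs the cost).**

*(a) If $\rho_+,\rho_-\le r$, then $L_\tau(\cdot,Y)$ has a network of bounded depth and size $O_r(l)$.*

*(b) For either sign, if $\rho_\pm\ge8$, then $\operatorname{size}_d(L_\tau(\cdot,Y))=\Omega\big(n_\pm\,\rho_\pm^{1/(2d)}\big)$.*

*(c) $l+\operatorname{mult}(F)=\Theta\big(l+n_+\log\rho_++n_-\log\rho_-\big)$.*

When $n_+$ and $n_-$ are both proportional to $l$, the loss therefore factorizes exactly when the orders are bounded. Additive utilities have order at most two. Part (c) determines, up to a constant factor and an additive linear term, the multiplicative complexity of every symmetric multi-affine polynomial. The classical case is that of a single $e_k$ (Baur and Strassen, 1983).

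**Corollary 4.** *Let $U=(\alpha_0+\alpha_+a+\alpha_-b)/(\beta_0+\beta_+a+\beta_-b)$, with nonvanishing denominator. Then $L_\tau(\cdot,Y)$ has a network of size $O(l\log^2l)$ and polylogarithmic depth. If $\beta_-\ne0$ and $U$ depends on $b$, then $\rho_-\ge n_-/2$, and likewise for $a$. In particular, for the utilities (1) and $1\le|Y|\le l/2$,*
$$\operatorname{size}_d(L_\tau(\cdot,Y))=\Omega\big(l^{1+1/(2d)}\big),\qquad \operatorname{mult}(F)=\Theta(l\log l).$$

The proofs are in Appendix C. For $\tau=1$, the corollary describes the cost of computing the expected $F$-measure or Jaccard index of an independently sampled prediction.

### 4.2 Label-Dependent Coefficients

Call the label weights *generic* if the numbers $\theta_i=\mu\pi_i/\pi_1$, $2\le i\le l$, are algebraically independent over $\mathbb Q$. Almost all weight vectors are generic.

**Theorem 5.** *Consider a weighted utility (1) with generic weights, and let $Y=\{1\}$.*

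*(a) Every network computing $L_\tau(\cdot,Y)$ has size $\Omega(l^2/\log l)$, whatever its depth.*

*(b) Networks with $C^\infty$ gates and any fixed depth need size $l^{\omega(1)}$.*

*(c) Networks with $C^\infty$ gates and polynomial size, of any depth, do not exist unless $\mathsf{VNP}\subseteq\overline{\mathsf{VP}}$.*

Parts (a) and (b) are unconditional. The metric has only $l$ parameters, so counting parameters would give only a linear bound. One relevant label per instance is enough to make the sum hard. The proof is in Appendix C.3.

## 5 Factorization of General Outer Functions

One might hope that a different outer function restores the factorization. An *exponential polynomial* is a finite linear combination of functions $t^je^{\omega t}$ with $\omega\in\mathbb C$.

**Theorem 6.**

*(a) $L_\Phi$ factorizes for all additive utilities if and only if $g$ is an exponential polynomial. Otherwise it already fails for Hamming accuracy.*

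*(b) $L_\Phi$ factorizes for an unweighted utility (1) if and only if $g$ is a polynomial.*

*In each case of failure, $\max_Y\operatorname{size}_d(L_\Phi(\cdot,Y))=\Omega\big(l^{1+1/(2d+2)}\big)$.*

For example, the focal outer function $g(t)=-t(1-e^t)^\gamma$, $\gamma\ge0$, factorizes additive costs exactly when $\gamma$ is an integer. The polynomials allowed by part (b) are statistically inadequate.

**Theorem 7.** *Let $U$ be the unweighted $F_\beta$ or Jaccard utility. If $g$ is a polynomial of degree $k$ and $l\ge k+2$, then $L_\Phi$ is not Bayes-consistent, for any shift. Hence no analytic outer function both factorizes and is Bayes-consistent for all large $l$.*

The proofs are in Appendix D. Each property can be had separately. The loss $L_0$ factorizes. The loss $L_1$ is consistent, because its excess risk is the expected regret of a sample from $p_h$, and the predicted set has probability at least $2^{-l}$.

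At $\tau=0$, Theorem 7 contradicts the consistency claims for *arbitrary* costs in Mohri and Zhong (2026, Theorem 3) and Mao et al. (2024). The proof in the former changes two entries of $p_h$ and treats the result as another product distribution, which it need not be. Our counterexample uses non-additive costs, and we do not rely on either claim.

## 6 Conclusion

The exact linear-time evaluation of comp-sum losses extends to utilities of bounded recurrence order, and, for additive costs, to exponential-polynomial outer functions. Instance-averaged ratios cost more, and generic label weights cost much more.

Our lower bounds concern exact evaluation without data-dependent branching. Approximation is cheap: on $[1,R]$, the function $1/D$ is within $\epsilon$ of a sum of $O(\log(2R)\log(1/\epsilon))$ exponentials (Braess and Hackbusch, 2005), and each term factorizes. We do not know the optimal exponent in Theorem 3(b). We also do not know whether the unweighted $F$-measure needs superlinear size when both the gates and the depth are unrestricted.

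## References

- R. Andrews and M. Forbes. Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. *STOC*, 2022.
- W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 1983.
- M. Bouchard, A.-L. Jousselme, and P.-E. Doré. A proof for the positive definiteness of the Jaccard index matrix. *International Journal of Approximate Reasoning*, 2013.
- D. Braess and W. Hackbusch. Approximation of $1/x$ by exponential sums in $[1,\infty)$. *IMA Journal of Numerical Analysis*, 2005.
- M. Buhmann and A. Pinkus. Identifying linear combinations of ridge functions. *Advances in Applied Mathematics*, 1999.
- P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- B. Dai and C. Li. RankSEG: a consistent ranking-based framework for segmentation. *JMLR*, 2023.
- D. Dobkin and R. Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. *JCSS*, 1978.
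- H. Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 1962.
- A. Gerasoulis. A fast algorithm for the multiplication of generalized Hilbert matrices with vectors. *Mathematics of Computation*, 1988.
- P. Hrubeš and A. Rao. Circuits with medium fan-in. *CCC*, 2015.
- M. Jansche. A maximum expected utility framework for binary sequence labeling. *ACL*, 2007.
- M. Kumar and B. L. Volk. Lower bounds for matrix factorization. arXiv:1904.01182, 2019.
- N. Limaye, S. Srinivasan, and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.
- A. Mao, M. Mohri, and Y. Zhong. Multi-label learning with stronger consistency guarantees. *NeurIPS*, 2024.
- M. Mohri and Y. Zhong. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767, 2026.
- R. Raz. Elusive functions and lower bounds for arithmetic circuits. *Theory of Computing*, 2010.
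- V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 1996.
- V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numerische Mathematik*, 1973.
- L. Valiant. Completeness classes in algebra. *STOC*, 1979.
- N. Ye, K. M. A. Chai, W. S. Lee, and H. L. Chieu. Optimizing F-measures: a tale of two approaches. *ICML*, 2012.
- M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026a.
- M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026b.

## A Related Work

**Multi-label learning.** Mao et al. (2024) introduced multi-label comp-sum losses and gave gradient algorithms for the logistic case. Mohri and Zhong (2026) obtained the linear-time factorization for additive costs. Expected $F$-measures under independence are computed by dynamic programming or Fourier methods in Jansche (2007), Ye et al. (2012), and Dai and Li (2023). The algorithm in Corollary 4 combines standard tools, including the Cauchy matrix product of Gerasoulis (1988). We know of no earlier superlinear lower bound for evaluating these losses.

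**Statistical consistency.** Zhang (2026a,b) proved quadratic and exponential lower bounds on the *number of scores* of calibrated convex surrogates for $F_1$ and Jaccard. For large $l$, these already imply that the convex loss $L_0$ is inconsistent. We study evaluation cost, and we do not assume convexity.

**Algebraic complexity.** Theorem 3(c) builds on Strassen (1973) and Baur and Strassen (1983). The count in Theorem 2 is that of Shoup and Smolensky (1996) for linear circuits; see also Raz (2010) and Kumar and Volk (2019). Hrubeš and Rao (2015) study circuits with arbitrary gates of limited fan-in. The subset-sum hyperplanes in Theorem 5 also underlie the knapsack bound of Dobkin and Lipton (1978). Isolating a term by directional derivatives, as in Appendix D.1, is a standard device for ridge functions (Buhmann and Pinkus, 1999).

## B Deferred Proofs for Section 3

### B.1 Proof of Lemma 1

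Let gate $v$ apply the function $\phi_v$, and let $\bar v$ be the derivative of the output with respect to $v$. Let $J_v$ be the matrix whose rows are the gradients of the arguments of $v$. The chain rule gives
$$\nabla^2f=\sum_vJ_v^\top\big(\bar v\,\nabla^2\phi_v\big)J_v.$$
Assign to each wire the corresponding first partial derivative of its gate. Each entry of $J_v$ is then a sum, over paths, of products of at most $d-1$ of these numbers.

Each matrix $\bar v\nabla^2\phi_v$ has the form $D+ab^\top+ba^\top$ with $D$ diagonal. This is clear for affine gates and for gates with at most two arguments. For a product of nonzero arguments $u_i$, the off-diagonal entries are proportional to $1/(u_iu_j)$. If some argument is zero, all nonzero entries lie in its row and column.

The entries of $D,a,b$ give three more parameters per wire. The displayed formula is thus a polynomial of degree at most $2d$ in $4T$ parameters. Scaling every $D$ and $a$ scales its value. ∎

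### B.2 Proof of Theorem 2

Take a network of size $T$ and depth at most $d$. Since $f$ depends on all $n$ symmetric variables, $T\ge n$.

Among these variables, choose disjoint sets $J,I_1,\dots,I_m$ of size $k$, where $m=\lfloor n/k\rfloor-1\ge1$. Let $I=\bigcup_sI_s$ and $N=|I|=mk\ge n/3$. Choose a point $h$ such that all $m$ minors on $I_s\times J$ are nonzero and the network computes $f$ near every permutation of $h$. These are finitely many dense open conditions.

Let $r_i=(\partial_i\partial_jf(h))_{j\in J}$. For each $s$, the vectors $(r_i)_{i\in I_s}$ form a basis of $\mathbb R^k$. Let $\sigma$ permute each $I_s$ and fix all other indices. By symmetry, the corresponding rows of the Hessian at the permuted point are $r_{\sigma(i)}$. The $(k!)^m$ tensors
$$\bigotimes_{i\in I}r_{\sigma(i)}$$
are distinct members of a product basis, so they are linearly independent.

By Lemma 1, they are all values of one polynomial map of degree at most $2dN$ in $4T$ variables. The span of its values has dimension at most the number of monomials. Hence
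$$(k!)^m\le\binom{4T+2dN}{2dN}.$$

Using $k!\ge(k/e)^k$, $\binom uv\le(eu/v)^v$, and $T\ge N$, we get
$$(k/e)^{1/(2d)}\le e\Big(1+\frac{2T}{dN}\Big)\le\frac{3eT}{N}.$$
This is the first bound. Using $k!\ge k^{k/2}$ and lower index $4T$ instead gives $k^{N/2}\le(e(1+d/2))^{4T}$, which is the second. ∎

## C Deferred Proofs for Section 4

Fix one of the two blocks of labels, say $K=[l]\setminus Y$, and write $n=|K|$ and $\rho=\rho_-$. Denote the variables of the other block by $z$. Put $P_I(t)=\prod_{i\in I}(1+x_it)$, and define linear functionals on polynomials of degree at most $n$ by
$$\Lambda_a(t^b)=w(a,b),\qquad \Lambda^z=\sum_ae_a(z)\Lambda_a.$$
Then $F=\Lambda^z(P_K)$.

For a partition $K=I\sqcup J$, and $i\in I$, $j\in J$,
$$\partial_i\partial_jF=\Lambda^z\big(t^2P_{I\setminus i}P_{J\setminus j}\big).$$
When the $x_i$ are distinct, the polynomials $P_{I\setminus i}$ form a basis of the polynomials of degree less than $|I|$, and likewise for $J$. So this Hessian block has the same rank as the bilinear form
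$$(u,v)\mapsto\Lambda^z(t^2uv),\qquad \deg u<|I|,\quad\deg v<|J|.\tag{3}$$

**Lemma 8.** *The interaction rank $k$ of $F$ in $K$ satisfies $\rho\le2k+2$.*

*Proof.* If $n<2k+2$, use $\rho\le n+1$. Otherwise take $|I|=k+1$, so that $|J|\ge k+1$. The largest rank of (3) over $z$ is $k$.

The vectors $(e_a(z))_a$ contain an open subset of the hyperplane $e_0=1$. By homogeneity of minors, $k$ is therefore also the largest rank when $\Lambda^z$ is replaced by any member of the span of the $\Lambda_a$. Fix $\Lambda$ attaining it.

Its left kernel contains some $Q\ne0$ of degree at most $k$. Thus $\Lambda(t^2Qv)=0$ whenever $\deg v\le n-k-2$. It follows that $t^bQ$ lies in its right kernel for $0\le b\le n-2k-2$.

In a linear space of bilinear forms, every member vanishes on the product of the left and right kernels of a member of maximal rank (Flanders, 1962). Otherwise a small perturbation of the latter would have larger rank. Hence $\Lambda_a(t^{b+2}Q^2)=0$ for all $a$ and all $0\le b\le n-2k-2$. The coefficients of $t^2Q^2$ give a recurrence of order $2k+2$. ∎

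### C.1 Proof of Theorem 3

**Upper bounds.** Let $Q=\sum_jc_jt^j$ encode the recurrence, and let $\rho'=\deg Q\le\rho$. Every $\Lambda_a$ vanishes on $\{Qv:\deg v\le n-\rho\}$. So $\Lambda_a(P)$ is a linear function of the remainder $P\bmod Q$ and the top $\rho-\rho'$ coefficients of $P$. Call these $\rho$ numbers the *summary* of $P$. Then $F$ is a bilinear form in the summaries of $P_Y$ and $P_{[l]\setminus Y}$.

For (a), the summary of $P_K$ is a linear function of Taylor coefficients of order less than $r$. These are the coefficients of $P_K$ at the complex roots of $Q$, and of $\prod_i(x_i+t)$ at zero. Each has the form
$$[\epsilon^j]\prod_i(u_i+\epsilon v_i)=\exp\Big(\sum_i\log u_i\Big)\,e_j\big((v_i/u_i)_i\big),$$
where $u_i,v_i$ depend only on $h_i$. The logarithm has a smooth branch between the isolated zeros of $u_i$. By Newton's identities, $e_j$ is a polynomial in $j$ power sums.

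Thus (2) is a polynomial, of size bounded in terms of $r$, in $O(r)$ sums of univariate functions and their exponentials. Separating real and imaginary parts gives the network.

For (c), compute $P_K\bmod Q$ and $\prod_i(x_i+t)\bmod t^{\rho-\rho'}$ along balanced binary trees. By interpolation, a node with $m$ leaves needs $O(\min\{m,\rho\})$ multiplications, and reduction modulo a fixed polynomial is free. The total is $O(n\log(2\rho))$. The final bilinear form needs at most $l+1$ more.

**Lower bound in (b).** By (2), for $i\ne j$,
$$\partial_{h_i}\partial_{h_j}L_\tau=-\tau e^{-\tau A}\big(x_ix_jF_{ij}-q_ix_jF_j-q_jx_iF_i+q_iq_jF\big),$$
where subscripts on $F$ denote derivatives in $x$. The last three terms form a matrix of rank at most two. Lemma 8 gives $\kappa(L_\tau)\ge\rho/2-3\ge\rho/8$, and Theorem 2 applies.

**Lower bound in (c).** For a polynomial $u$, let $\mathcal N(u)$ be the maximum, over $y$, of the number of complex solutions of $\nabla u=y$ at which the Hessian is nonsingular.

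We use the derivative inequality and degree bound (Baur and Strassen, 1983; Strassen, 1973; see Bürgisser et al., 1997, Chapters 7–8). They state that the graph of $\nabla F$ has degree at most $2^{3M}$, where $M=\operatorname{mult}(F)$. By Bézout's inequality, $\mathcal N(u)\le2^{3M}$ whenever $u$ is obtained by fixing some variables of $F$.

The quantity $\mathcal N$ is unchanged by translating or rescaling the variables and by rescaling $u$. By the implicit function theorem, an upper bound on $\mathcal N$ passes to limits.

We may assume that $k=\kappa(F)\ge8$, since otherwise $\rho$ is bounded. Put
$$m=\lfloor k/4\rfloor,\qquad s=\lfloor n/(2m)\rfloor\ge4,\qquad N=ms\in[n/4,n/2].$$
Partition $K=I\sqcup J$ with $|I|=N$, and fix $z$ so that (3) has rank at least $2m$. The polynomials
$$u_R(x_I)=\Lambda^z(P_IR),\qquad \deg R\le|J|,$$
then form a space of dimension at least $2m$. Every $R$ with $R(0)=1$ equals $P_J$ for some complex $x_J$. By scaling and limits, $\mathcal N(u_R)\le2^{3M}$ for all $R$.

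A symmetric multi-affine polynomial is determined by its restriction to the diagonal. Take $2m$ independent members of the space, and a point $\xi$ where the Wronskian of their restrictions is nonzero. Since $m+1<2m$, some combination $u$ vanishes on the diagonal to order exactly $m+1$ at $\xi$. Hence
$$\epsilon^{-(m+1)}u(\xi\mathbf1+\epsilon x)\longrightarrow C\,e_{m+1}(x),\qquad C\neq0,$$
and $\mathcal N(e_{m+1})\le2^{3M}$.

Finally, set $x_i=-\zeta_i$, where each $m$th root of unity occurs $s$ times among the $\zeta_i$. Then $P_I=(1-t^m)^s$. Extracting coefficients gives
$$\partial_ie_{m+1}=1-s,\qquad \partial_i\partial_je_{m+1}=\sum_{r=0}^{m-1}\zeta_i^r\zeta_j^{m-1-r}\quad(i\ne j).$$
The sum is zero unless $\zeta_i=\zeta_j$. So the Hessian is block diagonal, with blocks $m\zeta^{-1}(\mathbf1\mathbf1^\top-\mathrm{Id})$, and it is nonsingular.

There are at least $(m!)^s\ge m^{N/2}$ rearrangements of this point, all with the same gradient. Therefore $3M\ge(n/8)\log_2m$. Lemma 8, applied to each block, completes the proof. ∎

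### C.2 Proof of Corollary 4

Suppose that $\beta_-\ne0$ and that $U$ depends on $b$. For some $a$, we have $w(a,b)=C_0+C_1/(b+\gamma)$ with $C_1\neq0$. A recurrence of order $\rho$ makes
$$C_0\sum_jc_j+C_1\sum_j\frac{c_j}{b+j+\gamma}$$
vanish at $n_--\rho+1$ values of $b$. This rational function is nonzero because the poles are distinct, and its numerator has degree at most $\rho+1$. Thus $\rho\ge n_-/2$. The bounds for (1) now follow from Theorem 3.

For the algorithm, compute all $e_a(z)$ and $e_b(x_K)$ by product trees and the fast Fourier transform. Unless $U$ is additive, we may assume $\beta_-\neq0$, exchanging the blocks if necessary. Assemble the rational functions
$$\sum_b\frac{e_b(x_K)}{t+\beta_-b},\qquad\sum_b\frac{b\,e_b(x_K)}{t+\beta_-b}$$
along a binary tree, and evaluate them at the points $t=\beta_0+\beta_+a$ by fast multipoint evaluation. Each step has size $O(l\log^2l)$ and polylogarithmic depth. Then $F$, and hence $L_\tau$, follows with $O(l)$ more wires. ∎

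### C.3 Proof of Theorem 5

Let $K=\{2,\dots,l\}$, $n=l-1$, and $x^B=\prod_{i\in B}x_i$. In (2),
$$F=c\prod_i(1+x_i)+x_1F_\theta,\qquad F_\theta=\sum_{B\subseteq K}\frac{x^B}{1+\theta(B)}.$$
A network for $L_\tau$ thus yields one for $F_\theta$ on the positive orthant, with $O(l)$ more wires and $O(1)$ more layers. Let $T$ and $d$ be the size and depth of this new network.

**Degeneration.** Let $\mathcal V$ be a cone in a finite-dimensional space of polynomials, defined by polynomial equations with rational coefficients. Suppose that $F_\theta\in\mathcal V$. By algebraic independence, $\mathcal V$ contains $F_{\theta'}$ for every $\theta'$ with nonzero denominators. For any real $\theta'$, it therefore contains
$$\lim_{\epsilon\to0}\epsilon F_{(1-\epsilon)\theta'}=\sum_{B:\ \theta'(B)=-1}x^B.\tag{4}$$

**Proof of (a).** Take disjoint $I,J\subseteq K$ of size $m=\lfloor n/2\rfloor$. Let $\mathcal P$ now denote the $I\times J$ block of the map in Lemma 1. Let $\mathcal V$ consist of the polynomials of degree at most $n$ whose Hessian block lies, at every point, in the Zariski closure of the image of $\mathcal P$. This is a cone defined over $\mathbb Q$. It contains $F_\theta$, because the condition holds on an open set of points.

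Fix a zero-one matrix $E$ on $I\times J$, and let $E_i\subseteq J$ be the support of row $i$. Choose $\theta'_j$, $j\in K\setminus I$, so that these numbers and $1$ are linearly independent over $\mathbb Q$. Set $\theta'_i=-1-\theta'(E_i)$ for $i\in I$.

The equation $\theta'(B)=-1$ first forces $B\cap I$ to be a singleton $\{i\}$, and then forces $B=\{i\}\cup E_i$. So (4) equals $\sum_{i\in I}x_i\,x^{E_i}$, whose Hessian block at $\mathbf1$ is $E$.

The closure of the image of $\mathcal P$ thus contains all zero-one matrices. Consequently, $R\mapsto R\circ\mathcal P$ is injective on multilinear polynomials $R$ in the $m^2$ entries. Comparing dimensions,
$$2^{m^2}\le\binom{4T+2dm^2}{4T}\le\Big(e\Big(1+\frac{dm^2}{2T}\Big)\Big)^{4T}.$$
Either $T\ge m^2$, or $d\le T<m^2$ and the base is $O(m^4)$. In both cases $T=\Omega(m^2/\log m)$.

**Proof of (b) and (c).** Fix a point $x^0$ near which the network computes $F_\theta$. Replace each gate of the third type by its Taylor polynomial of degree $l$, taken at the values of its arguments at $x^0$. We obtain an arithmetic circuit of size $O(Tl^3)$ and depth $O(d)$. Its terms of degree at most $l$ in $x-x^0$ sum to $F_\theta$.

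These terms can be extracted in size polynomial in $T$ and $l$, by computing homogeneous components gate by gate. Alternatively, the circuit has degree $(Tl)^{O(d)}$, so interpolation extracts them in size $(Tl)^{O(d)}$ and depth $O(d)$.

In either case, let $\mathcal V$ be the Zariski closure of the polynomials obtained by varying the constants of the resulting circuit, including a scalar on its output. It is a cone defined over $\mathbb Q$ and contains $F_\theta$.

Index $m^2$ labels by pairs $(i,j)\in[m]^2$, where now $m=\lfloor\sqrt n\rfloor$. Choose $2m$ positive, rationally independent numbers $u_i,v_j$ with total sum one. Set $\theta'_{ij}=-(u_i+v_j)$, and give the remaining labels the value $-2$. Then $\theta'(B)=-1$ exactly when $B$ is a perfect matching. Hence (4) is the $m\times m$ permanent.

The permanent is therefore a limit of polynomials with circuits of the stated size and depth. Since it is $\mathsf{VNP}$-complete (Valiant, 1979), this proves (c).

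For (b), we use the theorem of Limaye et al. (2021), extended to limits of circuits by Andrews and Forbes (2022). In characteristic zero, iterated matrix multiplication requires superpolynomial size at every fixed depth, even in the limit. It is a projection of a permanent of polynomial size (Valiant, 1979), so $(Tl)^{O(d)}$ is superpolynomial. ∎

## D Deferred Proofs for Section 5

### D.1 Proof of Theorem 6

**Sufficiency.** Let $w(S,Y)=w_0+\sum_{i\in S}w_i$ and $Z_i=q_i^\omega+(1-q_i)^\omega$. Off the zeros of the $Z_i$,
$$\sum_Sw(S,Y)\,p_h(S)^\omega=\exp\Big(\sum_i\log Z_i\Big)\Big(w_0+\sum_i\frac{w_iq_i^\omega}{Z_i}\Big).$$
Differentiating $j$ times in $\omega$ gives the loss for $g(t)=t^je^{\omega t}$. It is a fixed polynomial in boundedly many sums of univariate functions and one exponential, so it factorizes.

If $g$ is a polynomial and $U$ is count-based, the loss is a polynomial of bounded degree in $A(h)$ and $h$. It is symmetric within each block. It is therefore a polynomial of bounded degree in $A(h)$ and boundedly many power sums, and it factorizes.

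**Reduction for necessity.** Let $K=\{2,\dots,l\}$ and $n=l-1$. For Hamming accuracy $U=l-|S\triangle Y|$,
$$w(S,\{1\})-w(S,\emptyset)=2\cdot1_{1\in S}-1,\qquad w(S,[l])+w(S,\emptyset)=2c+l.$$
For the utilities (1),
$$w(S,\{1\})-w(S,\emptyset)=\frac{1_{1\in S}}{1+\mu|S\cap K|}-1_{S=\emptyset}.$$

Put $v_b=1$ in the first case and $v_b=1/(1+\mu b)$ in the second. Define
$$W(h_K,t)=\sum_{B\subseteq K}v_{|B|}\,g\big(t+h(B)\big),\qquad t<-A_K,$$
where $A_K=\sum_{i\in K}\log(1+e^{h_i})$. A linear combination $f$ of at most three of the functions $L_\Phi(\cdot,Y)$ equals $W(h_K,\log q_1-A_K)$, minus $g(-A(h))$ in the second case.

As $h$ varies, the pair $(h_K,\log q_1-A_K)$ covers the domain of $W$. By the chain rule, the off-diagonal Hessian blocks of $f$ and $W$ within $K$ differ by a matrix of rank at most three. It suffices to show that $\kappa(W)\ge n/4-1$. Theorem 2, applied to $f$ at depth $d+1$, then gives the stated bound.

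Write $\phi=g''$ and $\xi_B=t+h(B)$. For disjoint $I=\{i_1,\dots,i_k\}$ and $J=\{j_1,\dots,j_k\}$ in $K$, the relevant minor is
$$D=\det\Big(\sum_{B\ni i,j}v_{|B|}\,\phi(\xi_B)\Big)_{i\in I,\,j\in J}.$$

**The case where $g$ is not an exponential polynomial.** Take $k=\lfloor n/2\rfloor$. By the Cauchy–Binet formula,
$$D=\sum_{\mathcal B}C_{\mathcal B}\prod_{B\in\mathcal B}\phi(\xi_B),\qquad C_{\mathcal B}=\det(1_{i\in B})\,\det(1_{j\in B})\prod_{B\in\mathcal B}v_{|B|},$$
where $\mathcal B$ ranges over families of $k$ subsets of $K$. Whenever $C_{\mathcal B}\ne0$, the linear forms $\xi_B$, $B\in\mathcal B$, are independent.

The family $\mathcal B_0=\{\{i_1,j_1\},\dots,\{i_k,j_k\}\}$ has a nonzero coefficient. The span of its forms contains no other $\xi_B$, since the coefficients of such a representation would lie in $\{0,1\}$ and sum to one.

So every other family with a nonzero coefficient spans a different $k$-dimensional space. For each such family, choose a direction on which all its forms vanish but some form of $\mathcal B_0$ does not. Differentiating successively in all these directions removes every term except that of $\mathcal B_0$.

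If $D\equiv0$, we obtain
$$R(\partial_1,\dots,\partial_k)\,\big[\phi(s_1)\cdots\phi(s_k)\big]=0$$
on an open set, where $R$ is a product of nonzero linear forms. But $\phi,\phi',\phi'',\dots$ are linearly independent on every interval, since $g$ is analytic and is not an exponential polynomial. The products $\phi^{(m_1)}(s_1)\cdots\phi^{(m_k)}(s_k)$ are then independent as well. This contradicts $R\ne0$.

**The case where $g$ is an exponential polynomial but not a polynomial.** Only $v_b=1/(1+\mu b)$ is needed. Let $F_v=\sum_bv_be_b(x_K)$ and $k=\kappa(F_v)$. The argument of Appendix C.2 and Lemma 8 give $k\ge n/4-1$.

Let $\omega\ne0$ be an exponent of $\phi$ of maximal modulus, and let $Ct^me^{\omega t}$ be its term of highest degree. A sum of $k$ exponents of $\phi$ equals $k\omega$ only if each equals $\omega$. As a function of $t$, the minor $D$ is thus an exponential polynomial whose coefficient of $t^{km}e^{k\omega t}$ is
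$$C^k\Big(\prod_{i\in I\cup J}x_i\Big)\det\big(\partial_i\partial_jF_v(x)\big),\qquad x_i=e^{\omega h_i}.$$
This is a nonzero polynomial in $x$, and each $x_i$ ranges over an infinite set. Hence $D\not\equiv0$. ∎

### D.2 Proof of Theorem 7

Let
$$\chi(S)=(1_{1\in S}-1_{2\in S})\,(-1)^{|S\setminus\{1,2\}|}.$$
We first find a signed measure $\delta$ of total mass zero such that $\sum_Y\delta(Y)U(S,Y)=\chi(S)$ for all $S$.

For $F_\beta$, choose sets $B_s\subseteq\{3,\dots,l\}$ of size $s$, for $0\le s\le l-2$. Put mass $\epsilon_s$ on $\{1\}\cup B_s$ and mass $-\epsilon_s$ on $\{2\}\cup B_s$. With $m=|S\setminus\{1,2\}|$, the resulting function is
$$(1_{1\in S}-1_{2\in S})\sum_s\frac{\epsilon_s}{1+\mu m+\nu s}.$$
The coefficients form an invertible Cauchy matrix, so the sum can be made equal to $(-1)^m$.

For Jaccard, the utility matrix is invertible (Bouchard et al., 2013; Zhang, 2026b). The unique solution $\delta$ changes sign when labels $1$ and $2$ are exchanged, so it has mass zero.

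The function $\chi$ is a combination of parities of degree $l-1>k$. The function $S\mapsto g(\log p_h(S))$ has degree at most $k$, so the two are orthogonal. Thus adding a multiple of $\delta$ to the distribution of $Y$ leaves the surrogate risk unchanged at every $h$.

Each set $S$ is the unique optimal prediction near the point mass at $S$. Hence the optimality regions are full-dimensional polytopes in the simplex, and no three utility vectors are collinear. Since $\chi$ is not constant, we can join interior points of two regions with different values of $\chi$ by a generic segment. The segment avoids three-way ties, which have codimension at least two.

It therefore contains a distribution $P$ of full support with exactly two optimal predictions $S,S'$, where $\chi(S)\ne\chi(S')$. For small $\epsilon>0$, the distributions $P+\epsilon\delta$ and $P-\epsilon\delta$ have different unique optimal predictions and the same surrogate risk. A common minimizing sequence cannot be eventually correct for both, so the loss is inconsistent. The final assertion follows from Theorem 6(b). ∎
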